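# Nearly minimax estimation of divergence functionals under a bounded monotone likelihood ratio, for every partial order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the KL divergence can be estimated from two samples of size $n$ when the likelihood ratio is bounded above and below and is monotone for a given partial order. The order is arbitrary, and the distributions lie within constant factors of an arbitrary fixed base measure. For a base measure without atoms, the minimax risk is $n^{-1/2}+a(1/n)$ up to a factor $n^{o(1)}$. Here $a(\tau)$ is the largest total mass of mutually incomparable sets of mass at most $\tau$. The rate is the same for every analytic, non-polynomial $f$-divergence, and also when the second distribution is known. It follows that the optimal exponent is $\min\{1/2,\,2/(2+\gamma)\}$, where $\gamma$ is the metric entropy exponent of the ratio class. We also give a polynomial-time estimator that does not use the base measure. It is nearly minimax whenever that measure has no atoms and the bracketing entropy is polynomial.

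## 1 Introduction

The $f$-divergences $D_\phi(\mathbb P,\mathbb Q)=\int\phi(d\mathbb Q/d\mathbb P)\,d\mathbb P$ compare two distributions through their likelihood ratio. Nguyen, Wainwright and Jordan [19] showed that the Kullback–Leibler (KL) divergence can be estimated under assumptions on this ratio alone. They assume that it is bounded above and below and belongs to a class with bracketing entropy $O(\delta^{-\gamma})$, where $\gamma<2$. Their convex program then converges at a polynomial rate, which they later sharpened to $n^{-1/2}$ [20].

This leaves open whether the entropy condition belongs to the problem or to the method. For smoothness classes it belongs to the method: when $\mathbb Q$ is known, bias correction extends the rate $n^{-1/2}$ to $\gamma<4$ [3, 13].

We answer the question for the other classical assumption on a likelihood ratio, monotonicity. We keep the boundedness assumption of [19], and treat all partial orders and base measures at once. The divergence may be any analytic one whose integrand is not a polynomial in the ratio. There are three results.

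1. One geometric quantity, the mass of the largest antichain of small sets, bounds the minimax risk from both sides. For atomless base measures the bounds match up to $n^{o(1)}$. They hold for each order and base measure separately.
2. In every nontrivial such model, entropy determines the optimal exponent. The rate $n^{-1/2+o(1)}$ is attainable **if and only if** the covering entropy exponent is at most $2$. No bias correction can move this threshold, even when $\mathbb Q$ is known.
3. An estimator that splits the pooled sample into chains is nearly minimax for every atomless base measure with polynomial bracketing entropy, of any exponent.

The main step is a duality in the spirit of Dilworth's theorem. Either a single smoothing kernel nearly preserves all monotone functions, or there is a heavy antichain of small sets. The kernel yields an estimator, and the antichain yields a lower bound.

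**Related work.** Minimax rates for the KL divergence on finite alphabets are obtained in [5, 11]. Recent analyses of ratio-based estimators [1, 12] assume smoothness. First-order estimators are optimal when nothing is known beyond the accuracy of a pilot estimate [2], but that gives no lower bound for a specified class. Under monotonicity, integral functionals have been studied in one dimension [18]. On the cube $[0,1]^d$, the entropy [9] and the rate for estimating the function itself [10] are known. We know of no published minimax rate for the divergence even on the cube with $d\ge3$.

Our duality proof adapts Talagrand's random monotone formulas [22]. Points that satisfy exactly one term of such a formula have been used for lower bounds on Boolean cubes and grids [4, 7]. Here the terms are drawn from a least favorable prior, which removes the need for product structure. Other borrowed tools are credited where they appear.

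Sec. 2 sets up the model and Sec. 3 states the main theorem. Sec. 4 presents and analyzes the algorithm. Sec. 5 proves the main theorem, and Sec. 6 gives examples.

## 2 Background

Write $g=d\mathbb P/d\mathbb Q$ and $f(u)=u\phi(1/u)$, so that $D_\phi(\mathbb P,\mathbb Q)=\int f(g)\,d\mathbb Q$. We assume throughout that

$$\phi\text{ is convex and real analytic on }(0,\infty),\text{ and }f\text{ is not a polynomial.}\tag{1}$$

This covers the KL divergence, where $f(u)=u\log u$, and the reverse KL, squared Hellinger and Jensen–Shannon divergences.

**Monotone ratios.** Let $(\mathcal X,\mu)$ be a probability space. Let $\mathcal U$ be a family of measurable sets that contains $\emptyset$ and $\mathcal X$ and is closed under finite unions and intersections. Fix $\Lambda>1$ and define

$$\mathcal G=\big\{g:\mathcal X\to[1/\Lambda,\Lambda]\ :\ \{g>c\}\in\mathcal U\text{ for all }c\big\}.$$

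In the main example, $\mathcal U$ consists of the measurable upper sets of a partial order or preorder $\preceq$. These are the sets $A$ for which $x\in A$ and $x\preceq y$ imply $y\in A$. Then $\mathcal G$ consists of the monotone functions with values in $[1/\Lambda,\Lambda]$. To exclude trivial models we assume that, for some $\kappa>0$,

$$\kappa\le\mu(A_*)\le1-\kappa\quad\text{for some }A_*\in\mathcal U.\tag{2}$$

**Antichains.** A *$\tau$-antichain* is a finite family of disjoint cells $C_s$, each of mass at most $\tau$, with the following property. There is a set $A_0\in\mathcal U$, disjoint from the cells, such that $A_0\cup C_s\in\mathcal U$ for every $s$. In the main example, points of different cells are then incomparable. Define

$$a(\tau)=\sup\Big\{\sum_s\mu(C_s):\ (C_s)\text{ is a }\tau\text{-antichain}\Big\}.$$

We call $\mu$ *atomless* if it has no atoms on the $\sigma$-field generated by $\mathcal U$. For the coordinatewise order on $\mathbb R^d$, this means that it has no point masses.

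**Lemma 1.** *If $\mu$ is atomless, then $a(\lambda\tau)\ge\lambda a(\tau)$ for $0<\lambda\le1$.*

*Proof.* Given $\eta>0$, some finite subfamily of $\mathcal U$ generates a partition whose parts have mass at most $\eta$. List the parts in decreasing order of the number of generating sets that contain them. The intersection of the generating sets containing a given part consists of that part and some earlier ones. Hence the union of each initial segment of the list belongs to $\mathcal U$.

For each cell $C_s$ we can therefore find $U_s\in\mathcal U$ with $\lambda\mu(C_s)-\eta\le\mu(C_s\cap U_s)\le\lambda\mu(C_s)$. The sets $C_s\cap U_s$ form a $\lambda\tau$-antichain with the same $A_0$. Let $\eta\to0$. ∎

## 3 Minimax estimation of the divergence

We observe independent i.i.d. samples $X_1,\dots,X_n\sim\mathbb Q$ and $Y_1,\dots,Y_n\sim\mathbb P$. The minimax risk is

$$R_n=\inf_{\hat D}\ \sup\Big\{\mathbb E|\hat D-D_\phi(\mathbb P,\mathbb Q)|:\ \frac{d\mathbb P}{d\mathbb Q}\in\mathcal G,\ \ \frac1\Lambda\le\frac{d\mathbb Q}{d\mu}\le\Lambda\Big\}.$$

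The estimator may depend on $\mathcal U$, $\mu$ and $\Lambda$. The density $d\mathbb Q/d\mu$ need have no regularity. Let $R_n^0$ be the minimax risk in the submodel where $\mathbb Q=\mu$ is known.

Let $\gamma\in[0,\infty]$ be the infimum of the exponents $\gamma'\ge0$ for which the logarithm of the $\delta$-covering number of $\mathcal G$ in $L_2(\mu)$ is $O(\delta^{-\gamma'})$.

**Theorem 2.** *Assume (1) and (2).*

*(a) For each $\varepsilon\in(0,1)$ there are $c,C,n_0>0$, depending only on $(\varepsilon,\phi,\Lambda,\kappa)$, such that for $n\ge n_0$,*

$$c\big(n^{-1/2}+a(n^{-1-\varepsilon})\big)\ \le\ R_n^0\ \le\ R_n\ \le\ C\big(n^{-1/2}+a(n^{-1+\varepsilon})\log^2n\big).\tag{3}$$

*In particular, if $\mu$ is atomless, both risks equal $\big(n^{-1/2}+a(1/n)\big)\,n^{o(1)}$.*

*(b) With or without atoms,*

$$\liminf_{n\to\infty}\frac{\log(1/R_n)}{\log n}=\liminf_{n\to\infty}\frac{\log(1/R^0_n)}{\log n}=\min\Big\{\frac12,\frac2{2+\gamma}\Big\}.$$

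The constants in (3) depend on the order and base measure only through $\kappa$, so both may vary with $n$. In (b), $n^{-2/(2+\gamma)}$ is the familiar squared error for estimating the ratio itself. The new content is that no estimator of the divergence has a better exponent.

## 4 Algorithm: Chain partitions and the sample width

The estimator behind Theorem 2 uses a kernel that depends on $\mu$ and comes from a minimax theorem. We now give an explicit estimator that uses only comparisons between sample points.

In this section $\preceq$ is a jointly measurable preorder and $\mathcal U$ is its family of measurable upper sets. We write $x\prec y$ if $x\preceq y$ but not $y\preceq x$. The *width* of a sample is its largest number of pairwise incomparable points. Let $W_n(\nu)$ be the expected width of $n$ independent draws from $\nu$.

**The estimator.** Toss fair coins $B_1,\dots,B_n$. Put $Z_i=Y_i$ if $B_i=1$ and $Z_i=X_i$ otherwise. Then $Z_i\sim\nu=(\mathbb P+\mathbb Q)/2$, and

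$$\theta(z):=\Pr(B_i=1\mid Z_i=z)=\frac{g(z)}{1+g(z)}\in I:=\Big[\frac1{1+\Lambda},\frac\Lambda{1+\Lambda}\Big].$$

The function $\theta$ is monotone, and $D_\phi=\int\psi(\theta)\,d\nu$ with $\psi(t)=2(1-t)f(t/(1-t))$.

1. Ignoring the labels $B_i$, partition the $Z_i$ into as few chains as possible, ordering ties by index. By Dilworth's theorem [8], the number of chains equals the width. Bipartite matching finds the partition in polynomial time.
2. Cut each chain into consecutive groups of four, discarding at most three points. Denote the labels in group $j$ by $B_{j,0},\dots,B_{j,3}$.
3. In each chain, let $(t_j)$ be the isotonic regression of $(B_{j,0})$, clipped to $I$.
4. Output
$$\tilde D=\frac4n\sum_{\text{chains}}\ \sum_j\ \sum_{i=0}^3\frac{\psi^{(i)}(t_j)}{i!}\prod_{l=1}^i(B_{j,l}-t_j).$$

**Theorem 3.** *(a) For every pair with $d\mathbb P/d\mathbb Q\in\mathcal G$, with no condition on $\mathbb Q$,*

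$$\mathbb E|\tilde D-D_\phi(\mathbb P,\mathbb Q)|\le C(\phi,\Lambda)\big(n^{-1/2}+W_n(\mathbb Q)/n\big).$$

*(b) Let $\mu$ be atomless. Suppose that $W_n(\mu)=O(n^\beta)$ for some $\beta<1$. This holds whenever $\mathcal G$ has $L_2(\mu)$ bracketing entropy $O(\delta^{-\gamma'})$ for some finite $\gamma'$. Then*

$$W_n(\mu)=O\big((1+n\,a(1/n))\log^2n\big),$$

*and $\tilde D$ attains $R_n$ up to a factor $n^{o(1)}$.*

*Proof of (a).* We first note that

$$\nu'\le\Lambda\nu''\quad\Longrightarrow\quad W_n(\nu')\le(\Lambda+1)W_n(\nu'').\tag{4}$$

Indeed, rejection sampling extracts $n$ draws of $\nu'$ from an expected $\Lambda n$ draws of $\nu''$. Split the latter into blocks of size $n$, and use subadditivity of the width and Wald's identity. It thus suffices to prove (a) with $W_n(\nu)$ in place of $W_n(\mathbb Q)$.

Condition on the $Z_i$ and consider a chain with $m$ groups. Let $\theta_j$ be the value of $\theta$ at the first point of group $j$. Let $o_j$ be the oscillation of $\theta$ on that group, so that $\sum_jo_j\le1$.

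Given also the labels $B_{j,0}$, the group terms of $\tilde D$ are bounded and independent. By Taylor's theorem, their means are $\psi(\theta_j)+O(o_j+|t_j-\theta_j|^4)$. Moreover, $4\sum_j\psi(\theta_j)$ is within $O(1)$ of the sum of $\psi(\theta(Z_i))$ over the chain. Finally, $n^{-1}\sum_i\psi(\theta(Z_i))$ has mean $D_\phi$ and variance $O(1/n)$. So it remains to show that, in each chain,

$$\sum_j\mathbb E|t_j-\theta_j|^4=O(1).\tag{5}$$

We use the standard max–min argument for isotonic regression (see [24]). Clipping only reduces the error, so we ignore it. For $1\le h\le m-j+1$,

$$t_j-\theta_j\le\theta_{j+h-1}-\theta_j+\max_{s\le j}\Big|\frac1{j+h-s}\sum_{i=s}^{j+h-1}(B_{i,0}-\theta_i)\Big|.$$

The maximum has fourth moment $O(h^{-2})$, by Doob's inequality on dyadic ranges of the window length. Let $h_j$ be the largest admissible $h\in\{1,2,4,\dots\}$ with $\theta_{j+h-1}-\theta_j\le h^{-1/2}$. Then $\mathbb E(t_j-\theta_j)_+^4=O(h_j^{-2})$.

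If $h_j=h$, then either $j$ is among the last $2h$ indices or $\theta_{j+2h-1}-\theta_j>(2h)^{-1/2}$. These increments sum over $j$ to at most $2h$, so only $O(h^{3/2})$ indices have $h_j=h$. Since $\sum_hh^{-1/2}$ converges over powers of two, the positive parts contribute $O(1)$ to (5). The negative parts are symmetric. ∎

*Proof of (b).* No upper set can split a class of tied points, so such classes are null. Write $W_n=W_n(\mu)$ and $L=W_n/(4\log n)$. We may assume $L\ge2$, since otherwise both width bounds hold at this $n$.

*A set with few comparisons.* We build a binary tree of sets with root $\mathcal X$, following ideas from poset search [16] and the container method [14]. A node $S$ is split if $\mu(S)>1/n$ and some $x\in S$ satisfies both

$$\mu\{y\in S:y\succ x\}\ge\mu(S)/L\quad\text{and}\quad\mu\{y\in S:y\prec x\}\ge\mu(S)/L.\tag{6}$$

Its children are $S\setminus\{y:y\succ x\}$ and $S\setminus\{y:y\prec x\}$. The depth is at most $L\log n+1$.

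A set of pairwise incomparable points cannot have members on both sides of $x$, so it lies inside some leaf. Let $b$ be the largest mass of a leaf. The number $N_S$ of sample points in a leaf satisfies $\mathbb Ee^{N_S}\le e^{2nb}$. Hence

$$W_n\le\mathbb E\max_SN_S\le2nb+L\log n+1,$$

and so $b\ge W_n/(4n)>1/n$.

In a leaf of mass $b$, every point violates one of the inequalities in (6). The points violating a suitable one of the two form a set $S_1$ of mass at least $b/2$. The pairs $x\prec y$ in $S_1$ have measure at most $\mu(S_1)b/L$. By Markov's inequality,

$$S_2=\big\{x\in S_1:\ \mu\{y\in S_1:y\succ x\}\le2b/L\big\}$$

has mass at least $b/4$. Each step intersected with an upper or a lower set, so $S_2=U\setminus U'$ for upper sets $U'\subset U$.

*Bracketing implies the hypothesis on the width.* Draw $k=\lfloor L/32\rfloor$ independent points from $\mu(\cdot\mid S_2)$, and let $A$ be the upper set they generate. Then $\mu(A\cap S_2)\le b/16$.

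Suppose $l\le1_A\le u$ with $\|u-l\|_2^2\le b/16$. Then $\{u\ge1\}$ contains all $k$ points and at most half the mass of $S_2$. For a fixed bracket this has probability at most $2^{-k}$, so at least $2^k$ brackets are needed. Therefore $L=O(b^{-\gamma'/2})$, which gives $W_n=O(n^{\gamma'/(2+\gamma')}\log n)$.

*Extracting an antichain.* Put $m(x)=\mu\{y\in S_2:y\prec x\}$. By the hypothesis on the width, there is a fixed power $N$ of $n$ with $W_N/N\le1/(24n)$. In a sample of size $N$, the minimal points among those in $S_2$ are almost surely pairwise incomparable. Thus

$$W_N\ge(N/e)\,\mu\{x\in S_2:m(x)\le1/N\},$$

and the set on the right has mass at most $b/8$. Consequently, for some dyadic $\sigma$, the set $\{x\in S_2:\sigma<m(x)\le2\sigma\}$ has mass at least $cb/\log n$.

Draw a Poisson process of intensity $\mu/\sigma$ on $S_2$. Let $A_0$ be the union of $U'$ with the points strictly above at least two Poisson points. For each Poisson point $s$, put $C_s=\{y:y\succ s\}\setminus A_0$. These cells lie in $S_2$ and form a $(2b/L)$-antichain. A point of $S_2$ with $\sigma<m(x)\le2\sigma$ belongs to a cell with probability at least $2e^{-2}$. Hence $a(2b/L)\ge c'b/\log n$.

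Since $2b/L\ge1/n$, Lemma 1 gives $n\,a(1/n)\ge c'L/(2\log n)$, which is the stated bound. Near-optimality of $\tilde D$ follows from part (a), (4) and Theorem 2(a). ∎

## 5 Proof of Theorem 2

Let $\mathcal K_\tau$ be the set of symmetric kernels $K:\mathcal X^2\to[0,1/\tau]$ with $\int K(x,y)\,d\mu(y)=1$ for almost every $x$. Such a kernel averages over mass at least $\tau$. Define

$$\omega(\tau)=\min_{K\in\mathcal K_\tau}\ \sup_{A\in\mathcal U}\iint|1_A(x)-1_A(y)|\,K(x,y)\,d\mu(x)\,d\mu(y).$$

The minimum is attained because $\mathcal K_\tau$ is weakly compact in $L_2(\mu\otimes\mu)$. The proof rests on the following duality.

**Lemma 4.** *There is an absolute constant $C$ such that, for all $\mathcal U$, $\mu$ and $0<\tau\le1/2$,*

$$\tfrac14\,a(\tau/2)\ \le\ \omega(\tau)\ \le\ C\big(\tau+a(4\tau)\log^2(1/\tau)\big).$$

*Proof.* For the first inequality, take a $(\tau/2)$-antichain and any $K\in\mathcal K_\tau$. Add each cell to $A_0$ independently with probability $1/2$. If $x$ lies in a cell, then $y\sim K(x,\cdot)\mu$ lies outside that cell with probability at least $1/2$. The random set then separates $x$ from $y$ with probability $1/2$. Averaging over $x$ gives the claim.

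For the second inequality we apply Sion's minimax theorem [21] to the convex compact set $\mathcal K_\tau$. It suffices to fix a finitely supported prior on $\mathcal U$ and find a kernel whose average cost under that prior obeys the bound.

Mix the prior in equal parts with the point masses at $\emptyset$ and $\mathcal X$, and call the result $\pi$. This divides every average cost by $3$. Put

$$p(x)=\pi(x\in A)\in[\tfrac13,\tfrac23],\qquad\Delta(x,y)=\pi(A\text{ contains exactly one of }x,y).$$

The pseudometric $\Delta$ distinguishes only finitely many classes of points. Let $r(x)$ be the least radius at which the closed $\Delta$-ball around $x$ has mass at least $\tau$.

*Step 1: a kernel of cost at most $8\int r\,d\mu$.* We cluster greedily, as in [6]. Visit the classes in increasing order of $r$, and make $x$ a center if no earlier center lies within distance $4r(x)$. Assign each point $x$ to a nearest center, which is at distance at most $4r(x)$.

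Distinct centers $z,z'$ satisfy $\Delta(z,z')>4\max\{r(z),r(z')\}$. So the whole ball of radius $r(z)$ around $z$ is assigned to $z$, and every cluster $E$ has mass at least $\tau$. The kernel

$$K(x,y)=\sum_E\frac{1_E(x)1_E(y)}{\mu(E)}$$

therefore belongs to $\mathcal K_\tau$. By the triangle inequality, $\iint\Delta K\,d\mu\,d\mu\le8\int r\,d\mu$.

*Step 2: large radii produce an antichain.* Fix $\rho\in(0,1]$ and put $k=\lceil24\rho^{-1}\log(1/\tau)\rceil$. We claim that

$$\mu\{r\ge\rho\}\le32k\,a(4\tau).\tag{7}$$

For every $x$ there is a $j\in\{1,\dots,2k\}$ with $2^jp(x)^k\in(1/4,1/2]$. Hence, for some $M=2^j\ge2$, the set

$$S=\{x:\ r(x)\ge\rho,\ \ 1/4<Mp(x)^k\le1/2\}$$

has mass at least $\mu\{r\ge\rho\}/(2k)$.

Let $T$ be the intersection of $k$ independent draws from $\pi$, and let $T_1,\dots,T_M$ be independent copies of $T$. Define

$$A_0=\bigcup_{s\ne s'}(T_s\cap T_{s'}),\qquad C_s=T_s\setminus A_0.$$

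The cells $C_s$ are disjoint, and both $A_0$ and $A_0\cup C_s=A_0\cup T_s$ belong to $\mathcal U$. A point $x\in S$ lies in some cell with probability $Mp(x)^k(1-p(x)^k)^{M-1}\ge1/8$.

We show that its cell is usually light. By independence,

$$\Pr(y\in C_s\mid x\in C_s)=\Pr(y\in T\mid x\in T)\,\Pr(y\notin T\mid x\notin T)^{M-1}.\tag{8}$$

Suppose $\Delta(x,y)\ge\rho$. Put $u=\pi(x\in A,\,y\notin A)$ and $v=\pi(y\in A,\,x\notin A)$, so that $u+v\ge\rho$.

*Case a: $u\ge\rho/3$.* The first factor in (8) is $(1-u/p(x))^k\le e^{-k\rho/3}\le\tau$.

*Case b: $u<\rho/3$.* Then $p(y)-p(x)=v-u\ge\rho/3$, and so

$$\Pr(y\in T\mid x\notin T)\ge p(y)^k-p(x)^k\ge k\rho\,p(x)^k/3.$$

Since $(M-1)p(x)^k\ge1/8$, the second factor in (8) is at most $e^{-k\rho/24}\le\tau$.

The remaining points, those with $\Delta(x,y)<\rho$, have mass less than $\tau$ because $r(x)\ge\rho$. Thus $\mathbb E[\mu(C_s)\mid x\in C_s]\le2\tau$. By Markov's inequality, each $x\in S$ lies in a cell of mass at most $4\tau$ with probability at least $1/16$.

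These light cells form a $4\tau$-antichain of expected mass at least $\mu(S)/16$, which proves (7). Integrating (7) over $\rho\in[\tau,1]$ gives $\int r\,d\mu\le\tau+Ca(4\tau)\log^2(1/\tau)$. Together with Step 1, this proves the lemma. ∎

In the proof of part (a), implicit constants depend only on $(\varepsilon,\phi,\Lambda,\kappa)$.

**Upper bound in (a).** Put $\tau=n^{-1+\varepsilon}/4$ and let $K$ attain $\omega(\tau)$. Define

$$u(x)=(u_1(x),u_2(x))=\Big(\int K(x,y)\,d\mathbb P(y),\ \int K(x,y)\,d\mathbb Q(y)\Big).$$

Both $u_2$ and $\bar g=u_1/u_2$ take values in $[1/\Lambda,\Lambda]$. Let $F$ be a smooth, compactly supported function on $\mathbb R^2$ that equals $u_2f(u_1/u_2)$ on this region. Then

$$D_\phi-\int F(u)\,d\mu=\iint\big[f(g(y))-f(\bar g(x))\big]K(x,y)\,d\mathbb Q(y)\,d\mu(x).$$

We have $|g(x)-\bar g(x)|\le\Lambda^2\int|g(x)-g(y)|K(x,y)\,d\mu(y)$, and $f$ is Lipschitz on $[1/\Lambda,\Lambda]$. Writing $|g(x)-g(y)|$ as an integral over the level sets of $g$, we obtain

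$$\Big|D_\phi-\int F(u)\,d\mu\Big|\lesssim\iint|g(x)-g(y)|\,K\,d\mu\,d\mu\le\Lambda\,\omega(\tau).\tag{9}$$

We estimate $\int F(u)\,d\mu$ by Richardson extrapolation, a device used for divergences in [17]. Let $\ell=\lceil1/\varepsilon\rceil$ and

$$\hat u_m(x)=\frac1m\sum_{i=1}^m\big(K(x,Y_i),K(x,X_i)\big).$$

Each summand has coordinates in $[0,1/\tau]$ with means at most $\Lambda^2$. For $m\asymp n$, Rosenthal's inequality gives $\mathbb E\|\hat u_m(x)-u(x)\|^{2\ell}\lesssim(n\tau)^{-\ell}\lesssim1/n$.

The central moments of $\hat u_m(x)$ of orders $1,\dots,2\ell-1$ are polynomials in $1/m$ of degree less than $2\ell$, with no constant term. By Taylor's theorem,

$$\mathbb EF(\hat u_m(x))=F(u(x))+\Pi_x(1/m)+O(1/n)$$

uniformly in $x$, where $\Pi_x$ is a polynomial of the same kind.

For $j=1,\dots,2\ell$, put $m_j=j\lfloor n/(2\ell)\rfloor$. Choose weights with $\sum_jw_j=1$ and $\sum_jw_jj^{-i}=0$ for $1\le i<2\ell$. The estimator

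$$\hat D=\sum_jw_j\int F(\hat u_{m_j})\,d\mu$$

has mean $\int F(u)\,d\mu+O(1/n)$. Changing one observation changes it by $O(1/n)$, because $F$ is Lipschitz and $K$ has unit marginals. By the Efron–Stein inequality, its variance is $O(1/n)$. The upper bound now follows from (9) and Lemma 4.

**Lower bound in (a).** Take $\mathbb Q=\mu$. By (1), infinitely many derivatives of $f$ are nonzero at $1$. Choose $k$ with $\varepsilon(k-1)>1$ and $f^{(k)}(1)\ne0$. Choose $\eta\in(0,1/2)$ so small that

$$J=\Big[\frac{1-\eta}{1+\eta},\frac{1+\eta}{1-\eta}\Big]\subset[1/\Lambda,\Lambda]\qquad\text{and}\qquad f^{(k)}\ne0\text{ on }J.$$

For the term $n^{-1/2}$, put $m=\mu(A_*)$ and consider the ratios $1+t(1_{A_*}-m)$ for $t\in[\eta/2,\eta]$. The derivative of the divergence in $t$ is

$$m(1-m)\big[f'(1+t(1-m))-f'(1-tm)\big].$$

It is bounded below by a positive constant, since $f$ is strictly convex. Two values of $t$ at distance $n^{-1/2}$ give distributions with $\chi^2$ divergence $O(1/n)$. The two-point method [23, Ch. 2] yields $R_n^0\gtrsim n^{-1/2}$.

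Now put $\tau=n^{-1-\varepsilon}$ and take any $\tau$-antichain, of total mass $b$. We show that $R_n^0\gtrsim b$. By the previous paragraph, we may assume that $b/\tau$ exceeds a large constant.

We match moments, as in [15]. Let $N$ be binomial$(k,1/2)$. Let $\nu_0$ and $\nu_1$ be the laws of $1-\eta+2\eta N/k$ given that $N$ is even and odd, respectively. For smooth $H$, the mean value theorem for finite differences gives

$$\int H\,d(\nu_0-\nu_1)=(-1)^k2^{1-k}(2\eta/k)^kH^{(k)}(\xi)\quad\text{for some }\xi\in[1-\eta,1+\eta].\tag{10}$$

In particular, the two laws have the same moments of order less than $k$.

Under hypothesis $i\in\{0,1\}$, draw independent values $V_s\sim\nu_i$. Let $h$ equal $1+\eta$ on $A_0$, $V_s$ on $C_s$, and $1-\eta$ elsewhere. Put $Z=\int h\,d\mu$ and $g=h/Z$. Every nontrivial level set of $g$ is a union of $A_0$ with some cells, and $g$ takes values in $J$. So $g\in\mathcal G$.

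The mean $z=\mathbb EZ$ is the same under both hypotheses, and $D_\phi=\int f(h/z)\,d\mu+O(|Z-z|)$. Both $Z$ and this integral have variance $O(\sum_s\mu(C_s)^2)=O(\tau b)$. By (10), the two means of the integral differ by at least $cb$. Chebyshev's inequality gives two intervals, at distance at least $cb/2$, that contain $D_\phi$ with probability at least $0.9$ under the respective hypotheses.

It remains to show that the hypotheses cannot be distinguished. Suppose we observe a Poisson process of intensity $4nh\,d\mu$. With probability tending to one it supplies $n$ independent draws from $\mathbb P$, and the sample from $\mu$ can be simulated.

The cell counts of this process are sufficient. They are independent mixtures of the laws Poisson$(\lambda_sV_s)$, where $\lambda_s=4n\mu(C_s)\le4n^{-\varepsilon}$. Expand the Poisson probabilities in powers of $\lambda_sV_s$. The terms of degree less than $k$ agree under the two hypotheses, and $V_s\le2$. The total variation distance is therefore at most

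$$\sum_s\sum_{j\ge k}\frac{(4\lambda_s)^j}{j!}\lesssim\sum_s\lambda_s^k\lesssim n^{1-\varepsilon(k-1)}\longrightarrow0.$$

An estimator whose risk is a sufficiently small multiple of $b$ would distinguish the hypotheses. This proves (3). The statement for atomless $\mu$ follows from Lemma 1, since $\varepsilon$ is arbitrary.

**Part (b).** Let $\alpha=\liminf_{\tau\to0}\log a(\tau)/\log\tau\in[0,\infty]$. By (3) and the monotonicity of $a$, both limits in (b) equal $\min\{1/2,\alpha\}$. We compare $\alpha$ with $\gamma$. Constants may now depend on $\mathcal U$ and $\mu$.

First suppose that $\gamma<\gamma'<\infty$, and take a $\tau$-antichain of mass $b\ge20\tau$. Merge cells to form $m\ge(b-\tau)/(2\tau)$ groups, each of mass between $\tau$ and $2\tau$. The Varshamov–Gilbert bound [23, Lemma 2.9] gives $2^{m/8}$ unions of groups, any two of which differ in mass by at least $m\tau/8$.

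Joined with $A_0$, these unions define two-valued members of $\mathcal G$ at mutual $L_2$ distance at least $c\sqrt b$. Hence $b/\tau\lesssim b^{-\gamma'/2}$. This shows that $a(\tau)\lesssim\tau^{2/(2+\gamma')}$, and so $\alpha\ge2/(2+\gamma)$.

Conversely, let $0<\alpha'<\min\{1/2,\alpha\}$. We show that $2/(2+\gamma)\ge\alpha'$.

Given independent points $Z_1,\dots,Z_m\sim\mu$ labeled by some $A\in\mathcal U$, predict $1_A(x)$ as follows. Let $K$ attain $\omega(\tau)$ with $\tau=(\log m)/m$. Accept each $Z_i$ with probability $\tau K(x,Z_i)$, and return the first accepted label, or $0$ if there is none. An accepted point has law $K(x,\cdot)\mu$. So for $x\sim\mu$ the error probability is at most $e_m:=\omega(\tau)+1/m$. By Lemma 4, $e_m=O(m^{-\alpha''})$ for some $\alpha''>\alpha'$.

Let $A$ be uniform on a family of $\mathcal N$ sets in $\mathcal U$, any two of which differ in mass by more than $\zeta$. From $N\asymp\zeta^{-1/\alpha'}$ labeled points, the predictor identifies $A$ with probability at least $1/2$, by Markov's inequality. Write $H_2$ for binary entropy. Fano's inequality and the chain rule for the entropy of the labels give

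$$\tfrac12\log\mathcal N\le3\log2+\sum_{2\le m<N}H_2(e_m\wedge\tfrac12)\lesssim N^{1-\alpha'}.$$

Thus $\mathcal U$ has $\zeta$-nets in $L_1(\mu)$ of log-cardinality $O(\zeta^{-r})$, where $r=(1-\alpha')/\alpha'>1$.

Finally, rescale $g\in\mathcal G$ to take values in $[0,1]$. For $1\le j\le\lceil\log_2(1/\delta)\rceil$ and odd $i<2^j$, replace $\{g>i2^{-j}\}$ by a net element within distance $\zeta_j=2^j\delta^2$. Reconstruct $g(x)$ by binary search, using these approximate level sets.

If the first wrong answer occurs at step $j$, the error at $x$ is at most $2^{1-j}$. The squared $L_2$ error is therefore at most

$$\delta^2+\sum_j4^{1-j}\,2^{j-1}\zeta_j\lesssim\delta^2\log(1/\delta).$$

The logarithm of the number of reconstructions is $O(\sum_j2^j\zeta_j^{-r})=O(\delta^{-2r})$. So $\gamma\le2r$, which says that $2/(2+\gamma)\ge\alpha'$. This completes the proof of Theorem 2. ∎

## 6 Examples

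**The cube.** Let $\mu$ be uniform on $[0,1)^d$, with the coordinatewise order, and divide the cube into $m^d$ equal boxes. The boxes whose indices have a fixed central sum form an $m^{-d}$-antichain of mass of order $1/m$. Conversely, an upper set splits at most one box on each diagonal, so averaging within boxes gives $\omega(m^{-d})\le d/m$. By Lemma 4, $a(\tau)\asymp\tau^{1/d}$. Both minimax risks are therefore

$$n^{-\min\{1/2,\,1/d\}+o(1)}.$$

The bracketing entropy is polynomial [9], so $\tilde D$ attains this rate without knowing $\mu$.

**Unrelated chains.** Let $\mathcal X$ consist of $k\le n$ copies of $[0,1]$, each carrying uniform mass $1/k$, with no comparisons between copies. Then $a(\tau)=\min\{1,k\tau\}$, and $\tilde D$ has error $O(n^{-1/2}+k/n)$. By the classical cube-root rate on each copy, the squared error for estimating the ratio is of order $(k/n)^{2/3}$.

For $k=\sqrt n$, the divergence can be estimated with error $n^{-1/2}$ although the squared error for the ratio is $n^{-1/3}$. At a given sample size, Theorem 2(a) can thus be much sharper than a bound obtained through the ratio.

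**Polynomial divergences.** Assumption (1) cannot be extended to polynomial $f$ when $\mathbb Q$ is known. Let $\mu$ be uniform on $k=\lceil n^{3/2}\rceil$ incomparable points, so that $a(n^{-1-\varepsilon})=1$ for $\varepsilon\le1/2$. By Theorem 2(a), the KL divergence cannot be estimated consistently. Yet counting collisions estimates the $\chi^2$ divergence with error $O(\sqrt k/n)=O(n^{-1/4})$.
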